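\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tight Worst-Case Bounds for Power Cost Management with Batteries That Wear and Leak}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Urgaonkar, Urgaonkar, Neely and Sivasubramaniam showed that a Lyapunov rule operates a data center battery within $O(1/V)$ of the clairvoyant cost, where $V$ may grow linearly with the capacity $M$. Their theorem excludes leakage and wear that depends on the depth of discharge. We prove the guarantee with both effects present, for any convex cycle-depth cost and any finite irreducible Markov input, provided that $V$ is below an explicit new limit $V_{max}$. For i.i.d. inputs, large $V_{max}$ and a mild condition on shallow cycles, we show that no online policy improves on the order $1/V_{max}$ in the worst case. If a cycle of depth $x$ costs a multiple of $M(x/M)^\beta$ with $\beta>1$, and a small fraction $\eps$ of the charge leaks in each slot, the best worst-case gap is $\Theta(M^{-\min(1,\beta-1)}+\sqrt{\eps})$. For a fixed i.i.d. input with piecewise affine costs and no leakage, a second algorithm has gap $M^{-\min(2,\beta-1)}$, or $M^{-2}$ without depth-dependent wear, up to logarithmic factors. Neither algorithm is given the input statistics.
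\end{abstract}

\section{Introduction}

A data center can lower its electricity bill by filling its UPS batteries when power is cheap and drawing on them when it is expensive. Urgaonkar et al.~\cite{UUNS} gave an online rule for doing so that needs no model of prices or workloads. Their main theorem says that, for i.i.d. inputs, its time average cost is within $B/V$ of that of any policy, even one that knows the future. Here $B$ is a constant, and the parameter $V$ is limited only by the battery capacity.

The same paper lists three properties of real batteries that it would like to model: conversion losses, leakage, and a lifetime that depends on the depth of each cycle. It notes that the first is easy to include. It omits the second and replaces the third by a fixed charge per operation. The last two matter most when $V$ is large, because the rule then holds more energy and cycles more deeply.

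Depth-dependent wear is the harder one to analyze. It is a function of the whole charge trajectory, so it is not a per-slot penalty of the usual kind. The usual benchmark also fails. Lyapunov analyses compare the algorithm with a relaxed problem that ignores the battery level. With quadratic wear and capacity $M$, even the clairvoyant optimum can exceed the relaxed value by $\Omega(\log M/M)$. An $O(1/M)$ guarantee must therefore show that a clairvoyant cannot avoid most of the wear either.

In this paper we obtain the following results.
\begin{enumerate}
\item The $O(1/V)$ guarantee holds with conversion losses, proportional leakage and any convex wear law, for finite irreducible Markov inputs (Theorem~\ref{thm:upper}). The rule is that of~\cite{UUNS}, but $V$ must satisfy three constraints, one each for capacity, wear and leakage. The bound of~\cite{UUNS} is a special case, with the same constant.
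\item The resulting gap has the best possible order in the worst case over i.i.d. inputs (Theorem~\ref{thm:lower}). This holds for each combination of capacity, leak rate and wear law, provided that a large $V$ is allowed and shallow cycles satisfy a mild condition. The lower bound applies even to policies that know the statistics.
\item For a fixed i.i.d. input with piecewise affine costs and no leakage, a learning algorithm has a gap of smaller order than $1/M$ when the wear is a power law with exponent above $2$ (Theorem~\ref{thm:fixed}). For the battery of~\cite{UUNS}, its gap is $O(M^{-2}\log^2M)$.
\end{enumerate}
These results concern orders of magnitude. We have not optimized the constants.

\section{Related Work}

The method of~\cite{UUNS} is Lyapunov optimization~\cite{Neely} with a shifted queue, also used for energy harvesting in~\cite{HN}. Its extension to Markov inputs is standard for an ideal battery~\cite{Neely}. The closest result with leakage is due to Qin et al.~\cite{Qin}, who treat convex per-slot costs without cycle-depth wear. In our notation their bound is at least $\eps(1-\eps)\Lambda M/4$, where $\Lambda$ is the price range, so it grows linearly with capacity. Ours is of order $1/M+\sqrt\eps$ in that case. Asgari and Neely~\cite{AN} find the minimax regret for decaying storage against a class of disturbance-action policies, which is a different benchmark from the clairvoyant optimum.

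Cycle-depth wear is usually measured by rainflow counting, and a nearly quadratic law is used for lithium-ion cells in~\cite{Xu}. Shi et al.~\cite{Shi} study frequency regulation with fixed penalty prices. They show that it is nearly optimal to cap the depth at the point where marginal wear balances the penalties. We use their idea in Lemma~\ref{lem:confine} and Theorem~\ref{thm:fixed}. Umenberger and Rasmussen~\cite{UR} obtain regret bounds for degradation-aware operation through mirror descent.

For ideal storage, online trading is compared with hindsight in~\cite{Correa,STARS}, and~\cite{STARS} identifies the role of multiple optimal dual prices. A drift away from the boundaries is known to make overflow exponentially rare~\cite{HN,Onyeze}, and Theorem~\ref{thm:fixed} uses this device. We know of no earlier result that determines the order of the gap to the clairvoyant under random prices with cycle-depth wear or leakage.

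\section{Basic Model}

Time is slotted. For a sequence $v$ we write $\Delta v_t=v_{t+1}-v_t$, and $[s]_a^b$ is the projection of $s$ onto $[a,b]$.

\subsection{Workload Model}

At the start of slot $t$ the controller sees a state $\omega_t=(W_t,S_t)$, consisting of the workload and the tariff state. The process $\omega_t$ is a finite irreducible Markov chain, possibly periodic. Its transition matrix $Q$ and stationary law $\pi$ are unknown to the controller. Let $\tau$ be the least number such that, for every $f$ with values in $[0,1]$, the Poisson equation
\begin{equation}
F-QF=Qf-\pi(f) \label{eq:poisson}
\end{equation}
has a solution with $|F|\le\tau$. It is finite, and $\tau=0$ for i.i.d. inputs.

\subsection{Battery Model}

Let $y_t$ be the stored energy above the fail-over reserve. Any float charge that maintains the reserve is counted as workload. The action $a_t\in[-D_{max},R_{max}]$ is the energy added in slot $t$, and a fraction $\eps\in[0,1)$ leaks:
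\begin{equation}
y_{t+1}=(1-\eps)y_t+a_t,\qquad 0\le y_t\le M. \label{eq:dyn}
\end{equation}
Both rate limits are positive, and $K=R_{max}+D_{max}<M$.

A full cycle of depth $x$ costs $w(x)$, where $w$ is convex and nondecreasing on $[0,\infty)$ and $w(0)=0$. Let $w'$ be its right derivative and let $\mu$ be the measure with $\mu([0,x])=w'(x)/2$. The \emph{truncated variation}~\cite{Loch} of a path $v_0,\dots,v_T$ is
\[
\TV_x(v)=\min\Big\{\sum_{t<T}|\Delta v_t-\Delta z_t| : z_0,\dots,z_T\in[0,x]\Big\}.
\]
The wear over $T$ slots is
\begin{equation}
\mathrm{Wear}(y)=\int_{[0,M]}\TV_x(y)\,\mu(dx). \label{eq:wear}
\end{equation}
A path made of $j$ cycles of depth $d$ has $\TV_x=2j(d-x)^+$, so its wear is $jw(d)$. For general paths, (\ref{eq:wear}) is the hysteresis form of the rainflow cost~\cite{BDK}. Our proofs use only the definition (\ref{eq:wear}).

A \emph{clipped copy} of $v$ of width $x$ is a path with $z_0\in[0,x]$ and $z_{t+1}=[z_t+\Delta v_t]_0^x$. Its \emph{corrections} are $\kappa_t=|\Delta v_t-\Delta z_t|$. We need three standard facts about these objects.

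\begin{lem} (Paths) \label{lem:paths}
\begin{enumerate}
\item $|\TV_x(v)-\TV_x(v')|\le\sum_t|\Delta v_t-\Delta v'_t|$.
\item Every clipped copy of width $x$ has $\TV_x(v)\le\sum_t\kappa_t\le\TV_x(v)+x$.
\item If $z$ is a clipped copy of $v$ of width $x_0\ge x$, with corrections $\kappa_t$, then $|\TV_x(v)-\TV_x(z)-\sum_t\kappa_t|\le x$.
\end{enumerate}
\end{lem}
\begin{IEEEproof} See Appendix A. \end{IEEEproof}

\subsection{Cost Model}

Action $a$ draws $P=W+\psi(a)$ from the grid. The function $\psi$ describes conversion losses, which may depend on the rate. It is continuous and increasing, with $\psi(0)=0$ and $\psi(a)\ge a$. The set $A(\omega)$ of allowed actions is given by the rate limits and $0\le P\le P_{peak}$, and it contains $0$. The cost of the slot is
\[
c(\omega,a)=P\,\hat C(S,P)+C_{rc}1_{\{a>0\}}+C_{dc}1_{\{a<0\}},\qquad C_{rc},C_{dc}\ge0.
\]
As in~\cite{UUNS}, the secant slopes of $P\mapsto P\hat C(S,P)$ lie in a known interval $[C_{min},\chi]$ with $0\le C_{min}<\chi$. Our $\chi$ is their $\chi_{min}$. Put $\Lambda=\chi-C_{min}$. Then $c$ is bounded and lower semicontinuous in $a$, and
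\begin{equation}
c(\omega,a)-c(\omega,0)\ge C_{min}\,a\quad(a\ge0),\qquad
c(\omega,a)-c(\omega,0)\ge \chi\,a\quad(a\le0). \label{eq:slopes}
\end{equation}
Theorem~\ref{thm:upper} uses nothing else about $c$. In particular $c$ need not be convex, and wear proportional to throughput can be placed in $c$ instead of $w$.

\section{Control Objective}

The average cost of a feasible policy over $T$ slots is
\[
J_T=\frac1T\,\E\Big\{\sum_{t<T}c(\omega_t,a_t)+\mathrm{Wear}(y)\Big\}.
\]
Our benchmark $J_T^{opt}$ is the value of the following problem, in which the policy sees the entire input in advance:
\[
\textbf{P1}:\qquad \text{Minimize } J_T\quad\text{subject to (\ref{eq:dyn}) and } a_t\in A(\omega_t).
\]
The \emph{gap} of a causal policy is $\limsup_T\,(J_T-J_T^{opt})$.

We write $\av{Z}=\frac1T\sum_{t<T}\E Z_t$. In the proofs, relations between time averages hold up to terms $O(1/T)$, and relations between totals hold up to terms bounded in $T$. We omit these terms.

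For a shadow price $\lambda$, let
\[
h_\omega(\lambda)=\max_{a\in A(\omega)}[\lambda a-c(\omega,a)],\qquad h(\lambda)=\sum_\omega\pi(\omega)h_\omega(\lambda),
\]
and let $a_\lambda(\omega)$ be a maximizer. Every maximizer is a subgradient of the convex function $h_\omega$. Thus a maximizer at a higher price is at least as large as one at a lower price. By (\ref{eq:slopes}), maximizers are nonpositive for $\lambda<C_{min}$ and nonnegative for $\lambda>\chi$. So $h$ has a minimizer $\lambda^*\in[C_{min},\chi]$. Define
\[
\hat\phi=-h(\lambda^*),\qquad H(\lambda)=h(\lambda)+\hat\phi\ge0.
\]
The number $\hat\phi$ is the dual value of the relaxed problem of~\cite{UUNS}. Every feasible policy has $\av a=\eps\av y\ge0$ and $c(\omega,a)\ge\lambda^*a-h_\omega(\lambda^*)$. Hence
\begin{equation}
\av c\ge\hat\phi. \label{eq:fluid}
\end{equation}

Dependence between slots enters only through the following standard estimate.

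\begin{lem} (Decorrelation) \label{lem:mix}
Let $f$ take values in $[-D_{max},R_{max}]$, and let $\varphi_t$ be a bounded process determined before $\omega_t$ is revealed. Then
$|\av{\varphi\,(f(\omega)-\pi(f))}|\le\tau K\av{|\Delta\varphi|}$.
\end{lem}
\begin{IEEEproof}
Take $F$ solving (\ref{eq:poisson}) with $|F|\le\tau K$. Conditioning on the past gives
$\E\{\varphi_t(f(\omega_t)-\pi(f))\}=\E\{\varphi_t(F(\omega_{t-1})-F(\omega_t))\}$. Now sum by parts.
\end{IEEEproof}

\section{Control Algorithm}

Fix $V>0$. Let $u_t=(1-\eps)y_t$ be the level after leakage, and set
\[
p(u)=\chi-(u-D_{max})/V,\qquad p_t=p(u_t).
\]
In each slot the algorithm solves
\[
\textbf{P2}:\qquad\text{Minimize } c(\omega_t,a)-p_t\,a\quad\text{subject to } a\in A(\omega_t),
\]
breaking ties by any fixed rule. For $\eps=0$ and $\psi(a)=a$ this is the algorithm of~\cite{UUNS}, whose queue is $X(t)=-Vp_t$. It keeps no record of past cycles. Wear affects it only through the choice of $V$.

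\subsection{Performance Theorem}

Define the operating depth $N$ and the wear slope $\eta$ by
\[
N=\Lambda V+K,\qquad \eta=\sup_{K\le x\le N}w'(x)/x .
\]
Call $V$ \emph{admissible} if
\begin{equation}
N\le M,\qquad \eta V\le1,\qquad \eps\chi N^2\le\Lambda K^2. \label{eq:adm}
\end{equation}
Lowering $V$ preserves admissibility, and admissible values exist when $\eps\chi<\Lambda$. Let $V_{max}$ be their supremum. The first condition in (\ref{eq:adm}) is the one in~\cite{UUNS}.

\begin{thm} (Algorithm Performance) \label{thm:upper}
Let $V$ be admissible, $y_0\in[0,M]$ and $B=\max[R_{max}^2,D_{max}^2]/2$.
\begin{enumerate}
\item On every input sequence, $0\le y_{t+1}\le\max[u_t,N]$. In particular the algorithm is feasible.
\item If $\omega_t$ is a finite irreducible Markov chain, then
\begin{equation}
J_T\le J_T^{opt}+\frac{B+2\tau K^2}{V}+\frac{\eps\chi N^2}{\Lambda V}+240(1+\tau)\eta K^2+O(1/T). \label{eq:main}
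\end{equation}
Hence the gap is at most $242(1+\tau)K^2/V$.
\end{enumerate}
\end{thm}

When $w=0$, $\eps=0$ and $\tau=0$, the bound (\ref{eq:main}) is the $B/V$ of~\cite[Theorem~1]{UUNS}.

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{IEEEproof}[Proof of part 1]
If $u_t<D_{max}$, then $p_t>\chi$, so $a_t\ge0$. If $u_t>N-R_{max}$, then $p_t<C_{min}$, so $a_t\le0$. The rate limits give the rest.
\end{IEEEproof}

By part 1, $\eps\av y\le\eps N$. By (\ref{eq:adm}), $\eps N^2\le K^2$, and so $\eps N\le K$.

For part 2 we identify a depth $r$ that depends on the input. We show that every policy pays almost as much as the algorithm for cycles shallower than $r$, and that the algorithm pays little for deeper ones. Put $\Gamma=(1+\tau)K^2$ and write
\[
\{\lambda\in[C_{min},\chi]:H(\lambda)\le\Gamma/V\}=[\lambda_-,\lambda_+],\qquad\lambda_\pm=\lambda_0\pm r/V .
\]
Then $r>0$ and $\bar r=\max[r,K]\le N$. Let $\xi_t=a_{\lambda_0}(\omega_t)$, and let $\Xi$ be the path with increments $\xi_t$. Define
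\[
\mathcal S=\frac1T\,\E\int_{[0,r]}\TV_x(\Xi)\,\mu(dx)\quad\text{if } r>K,\qquad \mathcal S=0\quad\text{otherwise.}
\]

\begin{lem} (Unavoidable Wear) \label{lem:opt}
$J_T^{opt}\ge\hat\phi+\mathcal S-\eta\Gamma$.
\end{lem}
\begin{IEEEproof}
By (\ref{eq:fluid}) we may assume $r>K$. With $\xi=a_{\lambda_0}(\omega)$, every action satisfies
\begin{equation}
c(\omega,a)\ge\lambda_0a+\frac rV|a-\xi|+h_\omega(\lambda_0)-h_\omega(\lambda_+)-h_\omega(\lambda_-). \label{eq:sharp}
\end{equation}
For $a\ge\xi$, this follows from $c(\omega,a)\ge\lambda_+a-h_\omega(\lambda_+)$ and $\frac rV\xi\ge h_\omega(\lambda_0)-h_\omega(\lambda_-)$. The case $a\le\xi$ is symmetric.

The last three terms of (\ref{eq:sharp}) have stationary mean at least $\hat\phi-2\Gamma/V$. Also $\lambda_0\ge r/V$, $\av a=\eps\av y$ and $|\Delta y-\xi|\le|a-\xi|+\eps y$. So every feasible policy has
\[
\av c\ge\hat\phi+\frac rV\av{|\Delta y-\xi|}-\frac{2\Gamma}V .
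\]
Take a convex combination of this bound, with weight $\eta V/2$, and (\ref{eq:fluid}). The result is
$\av c\ge\hat\phi+\frac{\eta r}2\av{|\Delta y-\xi|}-\eta\Gamma$.
By Lemma~\ref{lem:paths}(1) and $\mu([0,r])\le\eta r/2$, the average wear is at least $\mathcal S-\frac{\eta r}2\av{|\Delta y-\xi|}$. Adding the two bounds proves the lemma.
\end{IEEEproof}

We now turn to the algorithm. Let $y^\circ$ satisfy $p(y^\circ)=\lambda_0$, and put
\[
e_t=u_t-y^\circ,\qquad b_t=a_t-\xi_t,\qquad m=\pi(a_{\lambda_0}).
\]
Then $p_t=\lambda_0-e_t/V$, so $e_tb_t\le0$.

In estimating $e$, $b$ and the wear, we may suppose that $y$ and $u$ stay in $[0,N]$. Otherwise replace them by $\min[y,N]$ and $\min[u,N]$. By part 1 the excess over $N$ never increases, so this changes the increments by at most $M$ in total. The comparisons between actions used below remain valid, because the true price at a truncated level is lower still. With this convention $|e_t|\le N$, and $|\Delta e_t|$ and $|\Delta y_t|$ are at most $2K$.

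\begin{lem} (Tracking) \label{lem:track}
$|m|\le\Gamma/\bar r$, $\ \av{|e|}\le9\bar r$, $\ \av{|e||b|}\le11\Gamma$, and $\av{|b|}\le26\Gamma/\bar r$.
\end{lem}
\begin{IEEEproof}
The mean $\pi(a_\lambda)$ is a subgradient of $H$, and $0\le H\le\Gamma/V$ on $[\lambda_-,\lambda_+]$. Hence $|m|\le\Gamma/r$, and $|\pi(a_\lambda)|\le2\Gamma/r$ at $\lambda=\lambda_0\pm r/(2V)$. Since also $|m|\le K$, the first claim follows.

Let $\varphi(e)$ be one of $e$, $(e-r)^+$ and $\min[e+r,0]$. In one slot, an antiderivative of $\varphi$ evaluated at $e_t$ increases by at most $\varphi(e_t)a_t+K^2/2+\eps N^2$. So $-\av{\varphi(e)a}\le3K^2/2$. Lemma~\ref{lem:mix} then gives, for every $\lambda$,
\begin{equation}
\av{\varphi(e)\,(a_\lambda(\omega)-a)}\le\pi(a_\lambda)\av{\varphi(e)}+2\Gamma. \label{eq:star}
\end{equation}

If $\lambda_-=C_{min}$, then $y^\circ+r=N-R_{max}$, so $(e-r)^+\le K$. Otherwise $H(\lambda_-)=\Gamma/V$. Since $H$ vanishes somewhere in $[\lambda_-,\lambda_+]$, we get $\pi(a_{\lambda_-})\le-\Gamma/(2r)$. Use (\ref{eq:star}) with $\varphi=(e-r)^+$ and $\lambda=\lambda_-$. Its left side is nonnegative, so $\av{(e-r)^+}\le4r$. The same argument at $\lambda_+$ gives $\av{(-e-r)^+}\le\max[K,4r]$. Thus $\av{|e|}\le9\bar r$.

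Next, (\ref{eq:star}) with $\varphi=e$ and $\lambda=\lambda_0$ gives $\av{|e||b|}\le|m|\av{|e|}+2\Gamma\le11\Gamma$.

If $r\le K$, the last claim follows from $|b|\le K$. Otherwise, consider the cases $|e_t|\ge r/2$ and $|e_t|<r/2$ separately to get
\[
|b_t|\le\frac2r|e_t||b_t|+a_{\lambda_0+r/(2V)}(\omega_t)-a_{\lambda_0-r/(2V)}(\omega_t).
\]
Averaging yields $\av{|b|}\le22\Gamma/r+4\Gamma/r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part 2]
\emph{Slot costs.} Let $\Phi(y)=\int_0^yp(u)\,du$. We have $c(\omega_t,a_t)=p_ta_t-h_{\omega_t}(p_t)$ and $\Phi(y_{t+1})-\Phi(u_t)=p_ta_t-a_t^2/(2V)$. Also $p\le\chi N/(\Lambda V)$ on $[0,M]$. Therefore
\[
c(\omega_t,a_t)\le\Phi(y_{t+1})-\Phi(y_t)+\frac BV+\frac{\chi N}{\Lambda V}\,\eps y_t-h_{\omega_t}(p_t).
\]
Because $\lambda^*$ minimizes $h$, there are subgradients $f(\omega)$ of $h_\omega$ at $\lambda^*$ with $\pi(f)=0$. They satisfy $h_\omega(p)\ge h_\omega(\lambda^*)+f(\omega)(p-\lambda^*)$. Lemma~\ref{lem:mix} and $\av{|\Delta p|}\le2K/V$ now give
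\begin{equation}
\av c\le\hat\phi+\frac{B+2\tau K^2}V+\frac{\eps\chi N^2}{\Lambda V}. \label{eq:bill}
\end{equation}

\emph{Depths $x\le\bar r$.} If $r\le K$, these depths cost at most $2K\mu([0,K])\le\eta K^2$ per slot. If $r>K$, Lemma~\ref{lem:paths}(1) bounds their average cost by $\mathcal S+\frac{\eta r}2(\av{|b|}+\eps N)$. Since $\eps N\le\Gamma/\bar r$, in both cases the cost is at most
\begin{equation}
\mathcal S+14\eta\Gamma. \label{eq:shallow}
\end{equation}

\emph{Depths $x>\bar r$.} Let $z$ be a clipped copy of $y$ of width $\bar r$, translated to lie in $[-\bar r/2,\bar r/2]$, with corrections $\kappa_t\le2K$. Put
\[
q_t=y_t-y^\circ-z_t,\qquad g_t=2|q_t|+5\bar r\le2|e_t|+8\bar r .
\]
Note that $|\Delta q_t|=\kappa_t$. For $x>\bar r$, the path $z_t+[q_t]_{-(x-\bar r)/2}^{(x-\bar r)/2}$ stays in an interval of length $x$. Its increment in slot $t$ differs from $\Delta y_t$ by at most $\kappa_t$, and equals $\Delta y_t$ if $x\ge g_t$. Hence $\TV_x(y)\le\sum_t\kappa_t1_{\{x<g_t\}}$. Since $\TV_x(y)=0$ for $x\ge N$, these depths cost at most $\frac\eta2\av{g\kappa}$.

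To bound $\av{g\kappa}$, use the Lyapunov function $\Psi_t=g_t(z_t^2-\bar r^2/4)$. The weight $g$ changes only when $z_{t+1}$ is at a boundary, where the second factor vanishes. Also $(z_t+\Delta y_t)^2\ge z_{t+1}^2+\bar r\kappa_t$. Therefore
\[
\Delta\Psi_t=g_t(z_{t+1}^2-z_t^2)\le g_t\,(2z_t\Delta y_t+4K^2-\bar r\kappa_t).
\]
Write $\Delta y=(\xi-m)+m+b-\eps y$. Apply Lemma~\ref{lem:mix} to $\varphi_t=g_tz_t$, which has $|\Delta\varphi_t|\le3Kg_t$. This gives
\[
\bar r\av{g\kappa}\le(4+6\tau)K^2\av g+\bar r\,\av{g\,(|m|+\eps N+|b|)}.
\]
By Lemma~\ref{lem:track}, $\av g\le26\bar r$ and $\av{g|b|}\le230\Gamma$. So $\av{g\kappa}\le(156+52+230)\Gamma$, and the deep cycles cost at most $219\eta\Gamma$.

Add this to (\ref{eq:bill}) and (\ref{eq:shallow}), and subtract the bound of Lemma~\ref{lem:opt}. The terms $\hat\phi$ and $\mathcal S$ cancel, which proves (\ref{eq:main}). The last statement of the theorem follows from (\ref{eq:adm}).
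\end{IEEEproof}

The cancellation of $\mathcal S$ is needed. Take $\eps=0$, $w(x)=x^2/M$, $V=\Theta(M)$, actions in $[-1,1]$, and a linear cost whose price is i.i.d. and uniform on $\{C_{min},\chi\}$. Then $r=\Lambda V/2$ and $\Xi$ is a simple random walk. Its clipped copy of integer width $x$ has a uniform stationary law, so its correction rate is $1/(x+1)$. Lemma~\ref{lem:opt} gives $J_T^{opt}-\hat\phi=\Omega(\log M/M)$ for large $T$, while the gap of the algorithm is $O(1/M)$.

\section{Optimality of the Bound}

We next show that no other online policy escapes the three constraints in (\ref{eq:adm}). An \emph{instance} specifies the input law and the cost model. The rate limits, $M$, $\eps$, $w$, $C_{min}$ and $\chi$ are given.

\begin{thm} (Lower Bound) \label{thm:lower}
Let $\theta\in(0,1)$. There are $c_1,c_2>0$, depending only on $\theta$ and $R_{max}/D_{max}$, with the following property. Suppose that
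\[
w'(\theta K)\le w'(K)/4\qquad\text{and}\qquad\Lambda V_{max}\ge c_2K .
\]
Then there is an i.i.d. instance, with constant workload, three prices, $\psi(a)=a$ and $C_{rc}=C_{dc}=0$, on which every causal policy satisfies
\[
\liminf_{T\to\infty}\,(J_T-J_T^{opt})\ge c_1K^2/V_{max}.
\]
The policy may be randomized and may know the instance.
\end{thm}

The instance has parameters $k\le\min[R_{max},D_{max}]$, $x_0\in[k,M]$ and $0<\zeta\le\Lambda/9$. Set $W_t=k$ and $P_{peak}=2k$, so that the actions are $[-k,k]$. The unit price is
\[
C_t=\chi-\tfrac\zeta2(1+\xi_t),
\]
where now $\xi_t\in\{-1,0,1\}$ is i.i.d. and symmetric, with $\Pr[\xi_t=0]=k/x_0$. The first lemma below shows that each of the three imperfections stops a causal policy from profiting beyond some depth. The second shows that foresight is valuable against any policy of bounded depth.

\begin{lem} (Confinement) \label{lem:confine}
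Suppose that $x_0=M$, or $w'(x_0)\ge\zeta$, or $\eps\chi x_0^2\ge9\zeta k^2$. Then every causal policy can be replaced by a causal policy that starts at $\min[y_0,x_0]$ and stays in $[0,x_0]$, while $J_T$ increases by at most $O(1/T)$.
\end{lem}
\begin{IEEEproof} See Appendix B. \end{IEEEproof}

\begin{lem} (Value of Foresight) \label{lem:window}
For $A\ge1$ and $\theta'\in(0,1)$ there are $n_0\ge1$ and $c_3>0$ with the following property. If
\[
x_0\ge n_0k,\qquad w'(x_0-)\le\zeta,\qquad w'(\theta'x_0)\le\zeta/4,\qquad\eps\chi x_0^2\le A\zeta k^2,
\]
then every causal policy that stays in $[0,x_0]$, from any starting level, has $J_T\ge J_T^{opt}+c_3\zeta k^2/x_0-O(1/T)$.
\end{lem}
\begin{IEEEproof} See Appendix C. \end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
Let $k_0=\min[R_{max},D_{max}]$. Take $n_0$ and $c_3$ from Lemma~\ref{lem:window} for $A=144K^2/k_0^2$ and $\theta'=\theta/4$, and let $c_2=9n_0^2$. Put $V=2V_{max}$, which is not admissible, and $N=\Lambda V+K\le2\Lambda V$.

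Let $x_0$ be the least $x\in[K,\min[M,N]]$ with $w'(x)\ge x/(18V)$. If there is none, let $x_0=\min[M,N]$. Set
\[
\zeta=\max[x_0/(18V),\,w'(K)],\qquad k=\min[k_0,\,x_0/n_0].
\]
Thus $\zeta=w'(K)$ if $x_0=K$, and $\zeta=x_0/(18V)$ otherwise. Since $w'(K)\le K/V_{max}$, we have $\zeta\le\Lambda/9$.

Lemma~\ref{lem:confine} applies. Indeed, suppose that $x_0<M$ and $w'(x_0)<\zeta$. Then $x_0=N$ and $V$ meets the first two conditions in (\ref{eq:adm}). So it violates the third, and $\eps\chi x_0^2>\Lambda K^2\ge9\zeta k^2$.

Lemma~\ref{lem:window} applies as well. The choice of $x_0$ gives $w'(x_0-)\le\zeta$. If $x_0\ge4K$, it also gives $w'(x_0/4)\le\zeta/4$. If $x_0<4K$, then $w'(\theta'x_0)\le w'(\theta K)\le\zeta/4$. Finally, $\eps\chi\Lambda V_{max}^2\le K^2$ implies
\[
\eps\chi x_0^2/\zeta\le18V\eps\chi x_0\le72K^2x_0/(\Lambda V).
\]
The right side is at most $144K^2=Ak_0^2$. It is also at most $A(x_0/n_0)^2$, because $x_0\ge K$ and $\Lambda V\ge n_0^2K$.

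The two lemmas give a gap of at least $c_3\zeta k^2/x_0\ge c_3k_0^2/(36n_0^2V_{max})$.
\end{IEEEproof}

Suppose that the price of a battery is proportional to its capacity, and its cycle life is proportional to (depth of discharge)$^{-\beta}$. Then
\begin{equation}
w(x)=\alpha M(x/M)^\beta. \label{eq:power}
\end{equation}

\begin{cor} \label{cor:power}
Fix $\alpha>0$, $\beta>1$, the rate limits, $C_{min}$ and $\chi$. For all large $M$ and small $\eps\ge0$, the best gap that an online algorithm can guarantee over all i.i.d. instances is
\[
\Theta\big(M^{-\min(1,\beta-1)}+\sqrt\eps\,\big).
\]
For $\alpha=0$ it is $\Theta(1/M+\sqrt\eps)$.
\end{cor}
\begin{IEEEproof}
For $\alpha>0$ and $\beta\le2$ we have $\eta=\Theta(M^{1-\beta})$. Otherwise $\eta\le\alpha\beta/M$ whenever $N\le M$. So $1/V_{max}$ has the stated order by (\ref{eq:adm}). Apply Theorem~\ref{thm:upper} with $V=V_{max}/2$, and Theorem~\ref{thm:lower} with $\theta=4^{-1/(\beta-1)}$.
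\end{IEEEproof}

\section{Extension to Fixed Instances}

The hard instance of Theorem~\ref{thm:lower} depends on the battery. If the instance is fixed while $M$ grows, a faster rate can be possible. In this section the input is i.i.d., $\eps=0$, and $w$ is given by (\ref{eq:power}) with $\alpha\ge0$ and $\beta>1$. Each $c(\omega,\cdot)$ is a known function with finitely many affine pieces. This covers prices that do not depend on the power drawn, together with fixed charges and constant efficiencies.

Now let $[\lambda_-,\lambda_+]$ be the set of minimizers of $h$ in $[C_{min},\chi]$, with midpoint $\lambda_0$ and length $\zeta$. Let $\xi=a_{\lambda_0}$. Let $\xi^{\uparrow}$ be the largest maximizer at $\lambda_+$, and $\xi^{\downarrow}$ the smallest at $\lambda_-$. Put $L=K\ln^2(M/K)$. If $\zeta>0$, let $x_0$ be the largest $x\le M$ with $w'(x)\le\zeta$. If $\zeta=0$, let $x_0=\min[2L,M]$. The rule plays
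\[
\xi^{\uparrow}(\omega_t)\ \text{ if } y_t<L,\qquad \xi^{\downarrow}(\omega_t)\ \text{ if } y_t\ge\max[L,x_0-L],\qquad \xi(\omega_t)\ \text{ otherwise.}
\]
It idles instead if a discharge would end below $0$ or a recharge would end above $x_0$.

The rule depends on $\pi$ only through $\lambda_\pm$. The function $h$ is piecewise linear with finitely many known candidate breakpoints, and each of its slopes is the mean of a known function of $\omega$. In slot $t$ the algorithm estimates these slopes by sample means and sets to zero those of absolute value below $t^{-1/3}$. It then uses the resulting $\lambda_\pm$.

\begin{thm} (Fixed Instances) \label{thm:fixed}
Under the assumptions of this section, the algorithm is feasible and, as $M\to\infty$:
\begin{enumerate}
\item if $\alpha=0$, its gap is $O(M^{-2}\log^2M)$;
\item if $\alpha>0$, its gap is at most $M^{-\min(2,\beta-1)}(\log M)^{O(1)}$.
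\end{enumerate}
The constants depend on the instance, $\alpha$ and $\beta$.
\end{thm}
\begin{IEEEproof} See Appendix D. \end{IEEEproof}

For these instances, part 1 answers the question in~\cite{UUNS} of whether near-optimality can be reached with less capacity.

\section{Conclusions and Future Work}

The guarantee of~\cite{UUNS} survives leakage and convex cycle-depth wear once $V$ obeys (\ref{eq:adm}). Under the conditions of Theorem~\ref{thm:lower}, its order is then the best possible in the worst case. Several questions remain open: (i) the best constants, (ii) the best dependence on $\tau$, since our lower bound uses i.i.d. inputs, (iii) lower bounds matching Theorem~\ref{thm:fixed}, and (iv) nonconvex wear laws and delay-tolerant workloads.

\section*{Appendix A - Proof of Lemma \ref{lem:paths}}

Part 1 follows by using the same $z$ for both paths.

For part 2, the lower bound is immediate. Let $z'$ be any path in $[0,x]$. The point $z_{t+1}$ lies between $z_t+\Delta v_t$ and $z'_{t+1}$, so
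\[
\kappa_t+|z_{t+1}-z'_{t+1}|=|z_t+\Delta v_t-z'_{t+1}|\le|z_t-z'_t|+|\Delta v_t-\Delta z'_t| .
\]
Summing over $t$ gives the upper bound.

For part 3, let $z'$ be the clipped copy of $z$ of width $x$ that starts at $\min[z_0,x]$. By induction,
\begin{equation}
0\le z_t-z'_t\le x_0-x. \label{eq:nest}
\end{equation}
So whenever $z$ is at a boundary, $z'$ is at the corresponding boundary. Hence $z'$ is also a clipped copy of $v$, and its corrections as such are the sums of the corrections at the two stages. Apply part 2 to both descriptions of $z'$.

\section*{Appendix B - Proof of Lemma \ref{lem:confine}}

There is nothing to prove if $x_0=M$. Choose units so that $k=1$. Given a causal policy $(y,a)$, let $\hat a_t=1$ when $\xi_t=1$, and $\hat a_t=a_t$ otherwise. Define
\[
U_t=(1-\eps)\tilde y_t+\hat a_t,\qquad \tilde y_{t+1}=\min\{y_{t+1},[U_t]_0^{x_0}\},\qquad \tilde a_t=\tilde y_{t+1}-(1-\eps)\tilde y_t .
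\]
We have $\min\{(1-\eps)\tilde y_t+a_t,\,x_0\}\le\tilde y_{t+1}\le U_t^+$. So $|\tilde a_t|\le1$, and the new policy is feasible and causal.

Put $s_t=y_t-\tilde y_t\ge0$ and $j_t=a_t-\tilde a_t=\Delta s_t+\eps s_t$. Let $\ell_t=(-j_t)^+1_{\{\xi_t\ne1\}}$. The bounds on $\tilde y_{t+1}$ show that $j_t>0$ only if $\tilde y_{t+1}=x_0$. They also show that $\ell_t>0$ only if $U_t<0$, in which case $\tilde y_{t+1}=0$.

The new policy lowers the bill by
\[
\sum C_tj_t\ge(\chi-\zeta)\eps\sum s_t-\zeta\sum\ell_t .
\]
To compare wear, let $v$ have increments $\Delta\tilde y_t+j_t^+-\ell_t$. Then $\tilde y$ is a clipped copy of $v$ with corrections $j_t^++\ell_t$. The differences $\Delta v_t-\Delta y_t=(-j_t)^+-\ell_t+\eps s_t$ are nonnegative, and their total is $\sum(j_t^+-\ell_t)$. Parts 1 and 3 of Lemma~\ref{lem:paths} give
\[
\TV_x(y)\ge\TV_x(\tilde y)+2\sum\ell_t\qquad(x\le x_0).
\]
Also $\TV_x(\tilde y)=0$ for $x>x_0$. So $J_T$ falls by at least
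\begin{equation}
(\chi-\zeta)\eps\av s+(w'(x_0)-\zeta)\av\ell. \label{eq:saving}
\end{equation}
This is nonnegative if $w'(x_0)\ge\zeta$.

Now suppose that $\eps\chi x_0^2\ge9\zeta$, and let $f(u)=((1-u/x_0)^+)^2$. We claim that
\begin{equation}
s_{t+1}f(\tilde y_{t+1})+\ell_t\le s_tf(U_t). \label{eq:pot}
\end{equation}
If $U_t<0$, the left side is $(1-\eps)s_t$ and $f(U_t)\ge1$. If $U_t\ge0$, then $\ell_t=0$. In that case either the left side vanishes, or $\tilde y_{t+1}=U_t$ and $s_{t+1}\le s_t$. This proves (\ref{eq:pot}).

We have $U_t\ge\tilde y_t-\eps x_0+\xi'_t$, where $\xi'_t=1$ if $\xi_t=1$ and $\xi'_t=-1$ otherwise. The variable $\xi'_t$ has mean $-1/x_0$, and by causality it is independent of $(s_t,\tilde y_t)$. The function $f$ is nonincreasing, with $|f'|\le2/x_0$ on $[0,x_0]$ and $f''\le2/x_0^2$. Hence
\[
\E\{f(U_t)\mid s_t,\tilde y_t\}\le f(\tilde y_t)+\frac2{x_0}\Big(\frac1{x_0}+\eps x_0\Big)+\frac{(1+\eps x_0)^2}{x_0^2}\le f(\tilde y_t)+\frac4{x_0^2}+4\eps .
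\]
Averaging (\ref{eq:pot}) and using $\zeta\le\chi/9$, we get
\[
\zeta\av\ell\le\zeta(4/x_0^2+4\eps)\av s\le\tfrac89\chi\eps\av s\le(\chi-\zeta)\eps\av s .
\]
So (\ref{eq:saving}) is again nonnegative.

\section*{Appendix C - Proof of Lemma \ref{lem:window}}

Again take $k=1$. Let $\delta=\min[\theta'/18,\,1/(736A)]$ and $d=\delta x_0$, and require $n_0\ge1/\delta$. Call a slot \emph{neutral} if $\xi_t=0$.

\emph{Good windows.} Divide time into windows of five phases. Phase 3 has $\lceil dx_0/2\rceil$ slots and each other phase has $\lceil d^2\rceil$, so a window has at most $2dx_0$ slots. A window is \emph{good with sign} $\sigma\in\{-1,1\}$ if both of the following hold:
\begin{itemize}
\item In each phase, the partial sums of $\xi$ stay within $d$ of the linear function that goes from $0$ to the target of that phase. The five targets are $-2x_0$, $7d$, $0$, $-2\sigma x_0$ and $-2x_0$.
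\item Each phase has at most $d$ neutral slots, and phase 3 has at least $d/4$.
\end{itemize}
Let $x_0\to\infty$ with $\delta$ fixed. The second event has probability tending to $1$. By Donsker's theorem, the partial sums in each phase, divided by $x_0$, converge to a Brownian motion on a fixed time interval. Open tubes have positive Wiener measure. So for some $n_0$ and $p_0>0$ depending only on $\delta$, a window is good with probability at least $p_0$ whenever $x_0\ge n_0$.

Let $(y,a)$ be the causal policy. In a good window put $\rho=\sum(1-\sigma a_t)\ge0$, where the sum is over the neutral slots of phase 3. The two signs are equally likely given everything up to the end of phase 3. Therefore
\begin{equation}
\E\{\rho\mid\text{good}\}\ge d/4. \label{eq:rho}
\end{equation}

\emph{A clairvoyant policy.} The battery can be emptied in a bounded number of slots, so we may start from $y'_0=0$. Let
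\[
y'_{t+1}=[(1-\eps)y'_t+\hat a_t]_0^{x_0},
\]
with intended actions $\hat a_t$ defined as follows. Let $\mathcal T$ contain the slots of each good window, from its start until $y'$ first reaches $0$ in phase 5. In $\mathcal T$, take $\hat a_t=\xi_t$ in non-neutral slots and $\hat a_t=\sigma$ in the neutral slots of phase 3. In all other slots take $\hat a_t=a_t$.

Clipping only shrinks an action, so this policy is feasible. The target of phase 5 forces $y'$ to reach $0$ there. It follows that $y'_t\le y_t$ for all $t\notin\mathcal T$.

We compare the two policies through three paths:
\begin{itemize}
\item $v'$ has increments $\hat a_t-\eps y'_t$, so $y'$ is a clipped copy of $v'$;
\item $\hat v$ has increments $\hat a_t$ in $\mathcal T$ and $\Delta y_t$ elsewhere;
\item $v$ has the increments of $\hat v$, except that it uses $a_t$ in the neutral slots of phase 3 of good windows.
\end{itemize}
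Let $\nu$ equal $\mu$ on $[0,x_0)$, with an atom at $x_0$ that makes its total mass $\zeta/2$. This is possible because $w'(x_0-)\le\zeta$. Put $G(\cdot)=\int\TV_x(\cdot)\,\nu(dx)$. On paths in $[0,x_0]$, $G$ equals the wear.

\emph{The gain in neutral slots.} We claim that
\begin{equation}
G(\hat v)\le G(v)-\frac\zeta4\sum\rho, \label{eq:gain}
\end{equation}
where the sum is over good windows. Fix $x\in[18d,x_0]$, and take clipped copies of $v$ and $\hat v$ of width $x$ with a common start. In each of phases 1--4 of a good window, the partial sums of both paths stay within $2d$ of the target line. So both copies behave as follows:
\begin{itemize}
\item they end phase 1 in $[0,4d]$ and phase 2 in $[5d,13d]$;
\item they stay in $[3d,15d]$ during phase 3, without corrections;
\item in phase 4 they are corrected at the bottom if $\sigma=1$ and at the top if $\sigma=-1$, and never at the other boundary.
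\end{itemize}
At the end of phase 3, the copy of $\hat v$ minus the copy of $v$ equals $\sigma\rho$. In phase 4 the two paths have the same increments and both copies are corrected. So the copies merge, and the copy of $\hat v$ needs exactly $\rho$ less correction. By Lemma~\ref{lem:paths}(2), $\TV_x(\hat v)=\TV_x(v)-\sum\rho$.

For $x<18d$, Lemma~\ref{lem:paths}(1) gives $\TV_x(\hat v)\le\TV_x(v)+\sum\rho$. Since $\nu([0,18d))\le\zeta/8$, the claim (\ref{eq:gain}) follows.

Leakage only lowers the level, so the bound $15d$ in phase 3 also holds for $y'$. Thus $y'_t$ sums to at most $23d^2x_0$ over a good window.

\emph{Comparison of costs.} Write $C_t=\bar c-\zeta\xi_t/2$ with $\bar c=\chi-\zeta/2\ge\zeta/2$. Omit the common term $\sum C_tW_t$. The total cost of the causal policy is
\[
\bar c\,\eps\sum y_t-\frac\zeta2\sum\xi_ta_t+G(y).
\]
For the clairvoyant policy, clipping raises the middle term by at most $\zeta/2$ per unit of correction. By Lemma~\ref{lem:paths}(3), it lowers $G$ by $\zeta/2$ per unit. So the clairvoyant's total cost is at most
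\[
\bar c\,\eps\sum y'_t-\frac\zeta2\sum\xi_t\hat a_t+G(v').
\]
In non-neutral slots $|\xi_t-a_t|=\xi_t(\xi_t-a_t)$. Hence Lemma~\ref{lem:paths}(1) gives
\begin{align*}
G(v')&\le G(\hat v)+\frac{\zeta\eps}2\Big[\sum_{t\in\mathcal T}y'_t+\sum_{t\notin\mathcal T}(y_t-y'_t)\Big],\\
G(v)&\le G(y)+\frac\zeta2\sum_{t\in\mathcal T}\big[\xi_t(\hat a_t-a_t)+\eps y_t\big].
\end{align*}
Combining these bounds with (\ref{eq:gain}), the clairvoyant saves at least
\[
\frac\zeta4\sum\rho-\chi\eps\sum_{t\in\mathcal T}y'_t .
\]
By (\ref{eq:rho}), the expected saving per good window is at least
\[
\zeta d/16-23\chi\eps d^2x_0\ge\zeta d\,(1/16-23A\delta)\ge\zeta d/32 .
\]
The saving per slot is therefore at least $p_0\zeta/(64x_0)$. Restoring the unit $k$ proves the lemma with $c_3=p_0/64$.

\section*{Appendix D - Proof of Theorem \ref{thm:fixed}}

Feasibility follows from $x_0\le M$. By Hoeffding's inequality, the expected number of slots with a wrong estimate of $\lambda_\pm$ is finite. The excess $(y_t-x_0)^+$ can grow only in those slots, so its expected total variation is finite too. Both effects contribute $O(1/T)$. We may thus use the true $\lambda_\pm$ and take $y$ to lie in $[0,x_0]$. Let $M$ be large enough that $K\le L\le x_0/2$.

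\emph{Cancelled actions.} If $\lambda_+=\chi$, then $\xi^{\uparrow}\ge0$ and no discharge is cancelled. Otherwise $\pi(\xi^{\uparrow})>0$, because $h$ is piecewise linear. Then $\pi(e^{-\gamma\xi^{\uparrow}})=\rho<1$ for some $\gamma>0$, and
\[
\E e^{-\gamma y_{t+1}}\le\rho\,\E e^{-\gamma y_t}+e^{-\gamma(L-K)}.
\]
So the fraction of slots with $y_t<K$ is $O(e^{-\gamma L})=O(M^{-2})$. The upper boundary is symmetric. Cancellations therefore occur in a fraction $O(M^{-2})$ of the slots.

\emph{Case $\zeta=0$.} Every action that is not cancelled is a maximizer at $\lambda^*$, so $\av c=\hat\phi+O(M^{-2})$. The average wear is at most $K\mu([0,2L])=O(\alpha(L/M)^{\beta-1})$. Now use (\ref{eq:fluid}).

\emph{Case $\zeta>0$.} Here $x_0=\Theta(M)$ and $\pi(\xi)=0$. Each $h_\omega$ is affine on $[\lambda_-,\lambda_+]$ with slope $\xi(\omega)$. Hence
\[
c(\omega,a)\ge\lambda_0a-h_\omega(\lambda_0)+\tfrac\zeta2|a-\xi(\omega)|,
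\]
with equality at $\xi^{\uparrow}$, $\xi$ and $\xi^{\downarrow}$. Define $\nu$ as in Appendix C. It can have an atom only if $x_0=M$. Let $\xi_t=\xi(\omega_t)$ and $b_t=a_t-\xi_t$, and let $\Xi$ have increments $\xi_t$. For every feasible policy,
\begin{equation}
J_T-\hat\phi\ge\int\Big[\frac1T\E\TV_x(y)+\av{|b|}\Big]\nu(dx)\ge\int\frac1T\E\TV_x(\Xi)\,\nu(dx). \label{eq:two}
\end{equation}
For the algorithm, the first inequality is an equality up to $O(M^{-2})$. It remains to compare the two integrands.

A clipped copy $z$ of $\Xi$, translated to $[-x/2,x/2]$, satisfies $(z_t+\xi_t)^2\le z_{t+1}^2+(x+K)\kappa_t$. By Lemma~\ref{lem:paths}(2), the second integrand is at least $\pi(\xi^2)/(x+K)$.

For $12L\le x\le x_0$, take instead the clipped copy $z$ of the algorithm's path $y$ that satisfies (\ref{eq:nest}), translated in the same way. Write $z_{t+1}=z_t+\xi_t+j_t$. By (\ref{eq:nest}), both $b_t$ and the correction can push upward only when $z_t\le-x/2+L$, and downward only when $z_t\ge x/2-L$. So $|j_t|=|b_t|+\kappa_t\le2K$, and
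\[
z_{t+1}^2\le(z_t+\xi_t)^2-(x-6L)|j_t| .
\]
The first integrand is therefore at most $\pi(\xi^2)/(x-6L)$. For $x<12L$ it is at most $2K$. By (\ref{eq:two}), the gap is at most
\[
2K\nu([0,12L])+O(L)\int_{[12L,x_0]}x^{-2}\,\nu(dx)+O(M^{-2}).
\]
The measure $\nu$ consists of an atom of mass at most $\zeta/2$ at $M$ and a density $O(\alpha M^{1-\beta}x^{\beta-2})$. Both parts of the theorem follow by integration.

\end{document}
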